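\documentclass[pre,aps,12pt]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mbox{\rm Prob}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\F}{{\cal F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp Learning Curves for Mutual Information Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Urbanczik showed that two networks which maximize the mutual information of
their outputs recover a label shared by their inputs, if the training set is
infinite. For the same generic data model I prove a finite sample version of
this theorem, with an optimal leading constant. For perceptrons with $K$
outputs and $\alpha$ examples per weight, the generalization error has the
optimal order $1/\alpha$. The information found in pure noise is asymptotically
$\ln\ln\alpha/\alpha$ for $K=2$ and $2\ln\alpha/\alpha$ for $K\geq3$. When a
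rare class has to be discovered, students with three outputs have an
all-or-nothing transition at two rare examples per weight. For every other $K$,
any positive number of rare examples per weight is enough.
\end{abstract}
\maketitle

\section{Introduction}

When two signals have a common cause, each can stand in for the teacher that
is missing in unsupervised learning. Becker and Hinton \cite{Beck92} turned
this into a learning rule: search for encodings $\sigma_1,\sigma_2$ of the two
signals whose outputs have maximal mutual information on the training set.
Urbanczik \cite{Urb03} justified the rule for a generic data model, showing
that encodings which keep all of the mutual information determine the common
cause. This settles the limit of infinitely many examples. For finite
training sets he obtained learning curves of perceptrons from a replica
symmetric calculation \cite{Urb03,Urb00}. These suggest slow convergence,
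especially when the students have several output classes.

Rigorous finite sample results for information theoretic objectives are
mostly based on uniform convergence. Examples are the bounds for the
information bottleneck \cite{Sha10}, for discrete codes \cite{Lee19} and for
contrastive learning \cite{Tsa20,Oko25,Lin25}. They cover more general data
than I shall consider. But for $m$ examples their estimation errors are of
order $m^{-1/2}$, and those of \cite{Oko25,Lin25} assume a density ratio
bounded away from zero, which fails in Urbanczik's model. For conditionally
independent signals, the theory of co-training \cite{Das01,Bal10} controls the
error of two classifiers by their disagreement. Students which maximize the
mutual information, however, need not agree with each other.

A related line of work asks how far from Gaussian a projection of a single
Gaussian sample can look \cite{Bic18,Mon22}. Montanari and Zhou \cite{Mon22}
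give outer bounds which allow for a small Wasserstein displacement of the
projected points, and inner bounds from second moments. For the present
problem small displacements matter, since the dominant form of over-fitting
turns out to use very thin slabs.

I shall first give a bound for the generic model which holds for any number of
examples and any student architecture. I then turn to perceptrons in the
thermodynamic limit and state two estimates which take the place of the replica
calculation. Next the learning curves are discussed. They show that the general
bound is sharp, and they rule out two of the replica symmetric predictions.
The proofs are in the appendix.

\section{General Characteristics}

The data model is that of \cite{Urb03}. A hidden label $\tau$ takes the value
$k$ with probability $z_k>0$. Given $\tau$, the signals $X_1$ and $X_2$ are
independent, and there are teachers with $\tau=\tau_1(X_1)=\tau_2(X_2)$. So
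$I_0=I(X_1;X_2)$ equals the entropy $H(\tau)$. The students $\sigma_i$ belong
to sets $\F_i$ of functions with $K\geq 2$ output values, where $K$ is at least
the number of values of $\tau$. A hat marks quantities computed from the
frequencies in a training set of $m$ independent pairs. In particular
$\hat I(\sigma)$ is the empirical mutual information of the pair
$\sigma=(\sigma_1,\sigma_2)$, and $\hat I(\tau)=\hat H(\tau)$. Logarithms are
natural, and suprema over the $\F_i$ are assumed measurable.

The theorem of \cite{Urb03} states that $I(\sigma_1(X_1);\sigma_2(X_2))=I_0$
implies $\tau_i=\phi_i\circ\sigma_i$ for suitable maps $\phi_i$. To measure how
far a student is from this, consider a decoder which reads the output $u$ and
guesses $k$ with probability $\phi(k|u)$. With
$\pi(u|k)=\Prob[\sigma_i=u\,|\,\tau=k]$, its accuracy on class $k$ is
$a_k=\sum_u\pi(u|k)\phi(k|u)$. The generalization error and the deficit of the
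student are
\begin{equation}
\epsilon_g(\sigma_i)=\min_\phi\sum_k z_k(1-a_k),\qquad
\Delta(\sigma_i)=\min_\phi\sum_k z_k\ln\frac1{a_k}\,.
\end{equation}
Using $1-a\leq-\ln a$, and Jensen's inequality with the posterior as decoder,
one has
\begin{equation}
\epsilon_g(\sigma_i)\leq\Delta(\sigma_i)\leq H(\tau|\sigma_i)\leq I_0\,.
\label{order}
\end{equation}
So $\Delta=0$ means that $\tau_i=\phi_i\circ\sigma_i$ almost surely. At the
other end, $\Delta=I_0$ holds exactly if $\sigma_i$ is independent of $\tau$,
since independence gives $\sum_ka_k=1$. Unlike $\epsilon_g$, the deficit thus
registers any dependence on the label, even if one class is very rare.

Fix an integer $L\geq2$. Let $\Pi_i$ be the mean number of different labelings
which $\F_i$ produces on a pool containing $Lm$ independent inputs from each
teacher class. This is at most the growth function of $\F_i$ at $KLm$, and at
most $|\F_i|$.

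\begin{theorem}\label{general}
With probability at least $1-\delta$, all pairs $\sigma\in\F_1\times\F_2$
satisfy, for $i=1,2$,
\begin{equation}
\Big(1-\frac1L\Big)^2\Delta(\sigma_i)\leq\hat I(\tau)-\hat I(\sigma)
+\frac{\ln\Pi_1+\ln\Pi_2+r}{m}\,, \label{main}
\end{equation}
where $r=3K^3L\ln(KLm+1)\ln(3K/\delta)$.
\end{theorem}

Taking a single pair, and letting $m$ and then $L$ diverge, one recovers the
theorem of \cite{Urb03}. If the $\F_i$ contain the teachers, any maximizer has
$\hat I(\sigma)\geq\hat I(\tau)$, and only the last term in (\ref{main}) is
needed. This has the form of the Occam bound for supervised learning
\cite{Blu87}, although no labels are seen, $K$ may be too large and the $z_k$
may be arbitrarily small. Up to $r$ and the factor $(1-1/L)^2$, structure is
recognized once $mI_0$ exceeds $\ln\Pi_1+\ln\Pi_2$. Theorem \ref{rare} will
show that the constant in this criterion cannot be improved.

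\section{Thermodynamic Limit}

From now on each $X_i$ is a standard Gaussian vector in $N$ dimensions, and
the students are the perceptrons
\begin{equation}
\sigma_i(x)=\sum_{k=1}^{K-1}\Theta(J_i^Tx-\lambda_i^k),\qquad |J_i|=1,\quad
-\infty\leq\lambda_i^1\leq\ldots\leq\lambda_i^{K-1}\leq\infty\,.
\end{equation}
The teachers have the same form, with weight vectors $B_i$ and common biases.
I write $R_i=J_i^TB_i$ for the overlaps and $\bar\Phi$ for the Gaussian tail
function. A maximizer is a pair which maximizes $\hat I$ over all weights and
biases.

The limit $N\to\infty$ is taken first, with $m/N\to\alpha$ and $K$ fixed.
Statements about the training set hold with probability tending to one in this
limit. The symbols $o(\cdot)$ and $O(\cdot)$ refer to the subsequent limit
$\alpha\to\infty$, while $o_N$ refers to $N\to\infty$. Constants $C$ never
depend on $N$ or $\alpha$ and may change from line to line.

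The first estimate produces students which over-fit.

\begin{lemma}\label{second}
Let $x_i^\mu$, for $i=1,2$ and $\mu\leq n$, be independent standard Gaussian
vectors. Let $A_i^\mu$ be intervals of Gaussian measure $p$, with
$np^2/N\to\nu>0$ and $n\geq2N$. Assume that each of them satisfies
$\Prob[g'\in A\,|\,g\in A]\leq\rho(\theta)\leq1$ for standard Gaussians $g,g'$
with correlation $\pm\sqrt{1-\theta^2}$. If $0<\eta<1\leq b\leq2$ and
\begin{equation}
\theta_1\theta_2\big(1+b\rho(\theta_1)\rho(\theta_2)/\nu\big)^b
\leq e^{\eta^2/10}\qquad\mbox{for all }\theta_1,\theta_2\in(0,1], \label{cond}
\end{equation}
then, with probability tending to one, there are unit vectors $J_1,J_2$ such
that $J_1^Tx_1^\mu\in A_1^\mu$ and $J_2^Tx_2^\mu\in A_2^\mu$ both hold for at
least $(b-\eta)N$ values of $\mu$.
\end{lemma}

The second estimate limits over-fitting when no output class is a thin slab.
Call a student $\ell$-regular if its finite biases lie in $[-\ell,\ell]$ and
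are at least $1$ apart.

\begin{lemma}\label{wide}
For $\eta>0$ there is $C=C(\eta,K)$ with the following property. Let
$N\geq\ell\geq2$, $n\geq1$ and $y\geq0$, and draw $n$ examples with independent
$X_1$ and $X_2$. With probability at least $1-C(n+1)^{2K^2}e^{-y}$, the
empirical and the true joint output distribution of every pair of
$\ell$-regular students satisfy
\begin{equation}
n\,\KL(\hat p_\sigma\|p_\sigma)\leq(1+\eta)(2N\ln\ell+CN+y)\,.
\end{equation}
\end{lemma}

Counting labelings would give $2N\ln(n/N)$ on the right hand side. The point of
the lemma is that only the range $\ell$ of the biases enters, and it does so
with the correct coefficient.

\section{Learning Curves}

I begin with the random map problem, where the signals are independent and the
maximal empirical information $I(\alpha)$ is entirely spurious.

\begin{theorem}\label{random}
For independent signals and $\alpha>2$, with $H_2$ the binary entropy,
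\begin{equation}
I(\alpha)\leq2H_2(1/\alpha)+2\alpha^{-1}\ln(K-1)+o_N(1)\,. \label{psi}
\end{equation}
For large $\alpha$,
\begin{equation}
I(\alpha)=(1+o(1))\frac{\ln\ln\alpha}{\alpha}\quad(K=2),\qquad
I(\alpha)=(2+o(1))\frac{\ln\alpha}{\alpha}\quad(K\geq3)\,. \label{asym}
\end{equation}
\end{theorem}

For $K\geq3$ the leading term is reached by two thin slabs which have almost
$2N$ examples in common, and further output classes do not raise it. For $K=2$,
Lemma \ref{wide} shows that bounded biases only yield $O(1/\alpha)$. So the
unbiased solution found in \cite{Urb03} cannot remain optimal for large
$\alpha$. The double logarithm comes from the fine angular resolution of a
half-space far out in the tail. For a single perceptron, this effect gives the
logarithmic factor in the capacity at large negative margin \cite{Mon21}.

The bound (\ref{psi}) is a counting argument of the kind used by Mitchison and
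Durbin \cite{Mit89}, and it already corrects the replica symmetric theory. For
$K=2$ and teachers with $I_0=0.631$ bits, that theory has $R_i=0$ up to
$\alpha=22.3$. But students with $R_i=0$ see independent signals, and
(\ref{psi}) is below $0.630$ bits for $\alpha\geq17.6$. So from there on they
lose against the teachers. In the example of \cite{Urb03} with $K=3$ and
$I_0=0.998$ bits, the random map solution is predicted to beat the teachers up
to $\alpha=43$. Here (\ref{psi}) is below $0.995$ bits for $\alpha\geq12$.
Corrections from replica symmetry breaking were anticipated in \cite{Urb03},
and in the second case they have to be large.

For fixed teachers, Theorem \ref{general} gives an error of order
$\ln\alpha/\alpha$. The logarithm can be removed.

\begin{theorem}\label{fixed}
Fix $K$ and the biases of teachers with at least two classes. There is $C$ such
that, for large $\alpha$, every pair with $\hat I(\sigma)\geq\hat I(\tau)$
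satisfies
\begin{equation}
\epsilon_g(\sigma_i)\leq\Delta(\sigma_i)\leq C/\alpha,\qquad
\sqrt{1-R_i^2}\leq C/\alpha\,.
\end{equation}
If $B_1$ is uniformly random and independent of $B_2$, any rule for choosing a
perceptron $\sigma_1$ has $\epsilon_g(\sigma_1)\geq1/(C\alpha)$, even if it is
told the labels of the training set.
\end{theorem}

So mutual information maximization converges at the rate of supervised
learning, also with surplus output classes. But $K$ does influence when
learning sets in. To see this, let the teachers have a common class $0$ and a
rare class $1$ of probability $z=c/\alpha$. Here $c>0$ is fixed, and the
training set contains about $cN$ rare examples. Then
\begin{equation}
I_0=(c+o(1))\,\omega,\qquad\omega=\alpha^{-1}\ln\alpha\,.
\end{equation}
Say that a pair succeeds if $\Delta(\sigma_i)=o(I_0)$ and $|R_i|=1-o(1)$ for
both $i$, and that it fails if $\Delta(\sigma_i)=(1-o(1))I_0$ for both $i$. By
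(\ref{order}), failing students carry a vanishing fraction of the information
in the label.

\begin{theorem}\label{rare}
(a) For $K=3$, every maximizer fails if $c<2$ and succeeds if $c>2$.

(b) For $K=2$ and for $K\geq4$, every maximizer succeeds for all $c>0$.

(c) For $K=3$, if $\hat I$ is maximized under the constraint that the students
agree on the training set, every solution succeeds for all $c>0$.
\end{theorem}

For perceptrons $\ln\Pi_1+\ln\Pi_2\leq(2+o(1))m\omega$, see Eq.~(\ref{count}).
So Theorem \ref{general} bounds the deficit of a maximizer by
$(2+o(1))\omega$, while (a) yields the deficit $(c+o(1))\omega$ for any $c<2$.
Hence the coefficient of $\ln\Pi_1+\ln\Pi_2$ in (\ref{main}) is optimal.

The dependence on $K$ has a simple interpretation. A thin slab uses two biases
and earns $2\omega$, whereas the rare class uses one bias and earns $c\omega$.
With $K=2$ there can be no slab. With $K\geq4$ the students collect both
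rewards. Only with $K=3$ do they have to choose. The constraint in (c) is the
regularization proposed in \cite{Urb03}, and it removes the spurious option.

\section{Conclusion}

For the generic data model, the deficit of mutual information maximization is
bounded by the entropy of the two student classes divided by the number of
examples, and the constant is optimal. For perceptrons the asymptotic rate is
that of supervised learning. The onset of learning depends non-monotonically on
the number of outputs: for a rare class, one surplus output raises the required
number of examples by an unbounded factor, and a second one repairs this.

The results concern global maximizers and do not say how to find them. They
also rely on exact conditional independence of the signals. Finally, the sharp
constants are asymptotic in $\alpha$. At moderate $\alpha$ I have only obtained
bounds, and the exact location of the phase transitions there remains open.

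\appendix
\section*{Appendix}

\subsection{Proof of Theorem \ref{general}}

Put a sequence of $n$ symbols in uniformly random order and pair it with a
fixed sequence, both over at most $K$ letters. By the method of types
\cite{Cov91}, a given contingency table has probability at most
$(n+1)^Ke^{-n\hat I}$. Summing over tables,
\begin{equation}
\E\,e^{n\hat I}\leq(n+1)^{2K^2}. \label{types}
\end{equation}
I combine this with a large ghost sample, a device from supervised learning
\cite{Dev82,Sha93}, choosing its size separately in each class.

Condition on the teacher labels, and let $m_k=m\hat z_k$. Enlarge the $m_k$
inputs $X_1^\mu$ of class $k$ to a pool of $M_k$ by independent draws from that
class. Set $\gamma_k=m_k/M_k$ and $M=\sum_kM_k$. Let $P_1$ be the mean number
of labelings of the whole pool by $\F_1$, and $P_2$ that of the $m$ inputs
$X_2^\mu$ by $\F_2$. For a sequence $Y$ of $m$ labels and $0<\beta\leq1$ put
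\[
V(Y)=\sup_{\sigma_2\in\F_2}m\hat I(Y;\sigma_2|\tau),\qquad
\Xi_\beta=\max_Y\E\,e^{\beta V(Y)}.
\]
The $X_2^\mu$ are exchangeable within each class. So summing (\ref{types}) over
labelings gives
\begin{equation}
\Xi_1\leq P_2\,(m+1)^{2K^3}. \label{xi}
\end{equation}

\begin{lemma}\label{pool}
Let $\Gamma=(\beta m)^{-1}\ln\big(P_1\Xi_\beta(M+1)^{2K^3}/\delta\big)$. With
probability at least $1-\delta$, every pair has
$\hat I(\sigma_1;\sigma_2|\tau)\leq\Gamma$ and admits a decoder of $\sigma_1$
with
\begin{equation}
\hat I(\sigma)-\hat I(\tau)+\sum_k\hat z_k\ln\frac1{\tilde a_k}\leq\Gamma,
\qquad\tilde a_k=\gamma_k+(1-\gamma_k)a_k\,. \label{poolineq}
\end{equation}
\end{lemma}

{\em Proof.} Let $\hat\pi_k$ and $\bar\pi_k$ be the frequencies of $\sigma_1$
in class $k$ on the training set and on the pool, and set
$U=\sum_km_k\KL(\hat\pi_k\|\bar\pi_k)$. The $k$th term is at most $M_k$ times
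the empirical information, on the pool of class $k$, between $\sigma_1$ and
membership in the training set. So by exchangeability and (\ref{types}), the
sum of $e^U$ over all labelings of the pool has mean at most
$P_1(M+1)^{2K^3}$. The pool is independent of the $X_2^\mu$, and hence
\[
\E\sup_{\sigma_1}e^{\beta(U+V(\sigma_1))}\leq P_1\Xi_\beta(M+1)^{2K^3}.
\]
The supremum is convex in the $\bar\pi_k$. By Jensen's inequality for the added
inputs, the bound remains true if $\bar\pi_k$ is replaced by its conditional
mean $\tilde\pi_k=\gamma_k\hat\pi_k+(1-\gamma_k)\pi(\cdot|k)$. This turns $U$
into a quantity $\tilde U\geq0$. By Markov's inequality,
$\tilde U+V\leq m\Gamma$ for all $\sigma_1$ with probability at least
$1-\delta$, which gives the first claim.

The chain rule yields
\begin{equation}
\hat I(\sigma)\leq\hat I(\sigma_1;\sigma_2,\tau)
=\hat I(\tau)-\hat H(\tau|\sigma_1)+\hat I(\sigma_1;\sigma_2|\tau)\,.
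\label{chain}
\end{equation}
Take the empirical posterior as $\phi(k|u)$, with any choice for unseen $u$.
By the log-sum inequality,
\[
\hat H(\tau|\sigma_1)+\frac{\tilde U}{m}
=\sum_k\hat z_k\sum_u\hat\pi_k(u)
\ln\frac{\hat\pi_k(u)}{\tilde\pi_k(u)\phi(k|u)}
\geq-\sum_k\hat z_k\ln\sum_u\tilde\pi_k(u)\phi(k|u)\,.
\]
The last sum over $u$ is at most $\tilde a_k$, and (\ref{poolineq}) follows.
\hfill$\square$

For the theorem take $\beta=1$ and $M_k=Lm$, so that $\gamma_k=\hat z_k/L$,
$P_1=\Pi_1$ and $P_2\leq\Pi_2$. Write $A$ for the sum in (\ref{poolineq}). Then
$A\geq(1-1/L)\sum_k\hat z_k(1-a_k)$. So the numbers
$w_k=\gamma_k(1-a_k)+1/m$ have a sum $w\leq A/(L-1)+K/m$. The decoder
$(\phi(k|u)+w_k)/(1+w)$ has accuracies
$a_k'=(\tilde a_k+1/m)/(1+w)\geq1/(2m+K)$, and
\[
\sum_k\hat z_k\ln(1/a_k')\leq A+w\leq A/(1-1/L)+K/m\,.
\]
With $y=\ln(3K/\delta)$, Chernoff's bound gives
$\hat z_k\geq z_k-\sqrt{2z_ky/m}\geq(1-1/L)z_k-Ly/(2m)$ for all $k$, except
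with probability $\delta/3$. Therefore
\[
(1-1/L)^2\Delta(\sigma_1)\leq A+\frac Km+\frac{KLy\ln(2m+K)}{2m}\,.
\]
Now use (\ref{xi}) and Lemma \ref{pool} with $\delta/3$, once for each student.
The remainder terms add up to at most $r/m$. \hfill$\square$

\subsection{Elementary estimates for perceptrons}

{\em Counting.} A labeling of $M$ inputs is a vector of signs indexed by the
pairs (input, bias). By Pajor's lemma \cite{Paj85}, a family of sign vectors
shatters at least as many index sets as it has members. Here a shattered set
has at most $d=N+K-1$ elements, by linearity in the parameters. It uses no
input twice, because the biases are ordered. So the number of labelings is at
most
\begin{equation}
\sum_{j\leq d}\binom Mj(K-1)^j. \label{count}
\end{equation}
I shall often use $\sum_{j\leq d}t^j/j!\leq e^d\max(1,t/d)^d$.

{\em Marginals.} By the relative deviation bounds for VC classes
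\cite{Vap98}, every set $\{x:J^Tx\in A\}$, with $A$ an interval or its
complement, has a Gaussian measure $p$ and a number $n$ of training inputs
which satisfy
\begin{equation}
n\leq2mp+CN\ln\alpha,\qquad mp\leq2n+CN\ln\alpha\,. \label{vc}
\end{equation}
With $D(a\|b)=a\ln(a/b)-a+b\geq0$, the information is a sum over the cells of
the contingency table,
\begin{equation}
m\hat I(\sigma)=\sum_{u,v}D(n_{uv}\|n_{u\cdot}n_{\cdot v}/m)\,. \label{cells}
\end{equation}

{\em Remote biases.} Let $\ell_\alpha^2=\ln\alpha\,\ln\ln\alpha$ and
$j=\lceil N/\ln\alpha\rceil$. If $j$ inputs have $|J^Tx|\geq\ell_\alpha$ for
some unit $J$, a signed sum of them has length at least $j\ell_\alpha$. This
has probability at most $\binom mj2^j2^{N/2}e^{-j\ell_\alpha^2/4}$, which tends
to zero for large $\alpha$. So moving all biases beyond $\pm\ell_\alpha$ to
$\pm\infty$ changes fewer than $j$ labels of a student. By Fano's inequality
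this changes $\hat I(\sigma)$ and $\hat I(\sigma_1;\sigma_2|\tau)$ by
$O(1/\alpha)$.

{\em Shifts.} A standard Gaussian matrix $G$ with $j$ rows and at most $N$
columns satisfies \cite{Dav01}
\begin{equation}
\E\,e^{t\|G\|}\leq\exp\big(t(\sqrt j+\sqrt N)+t^2/2\big),\qquad t\geq0.
\label{norm}
\end{equation}
Let $g^1,\ldots,g^j$ and $G$ be independent and $A\subset\mathbb R$. Then
Markov's inequality and (\ref{norm}) with $t=2\sqrt j$ give
\begin{equation}
\Prob\Big[\sum_\mu\dist(g^\mu,A)\leq2\theta\big(j+\sqrt j\,\|G\|\big)\Big]
\leq e^{N+7j}\prod_\mu\E\,e^{-\dist(g^\mu,A)/\theta}. \label{shift}
\end{equation}

\subsection{Proof of Lemma \ref{second}}

I use a second moment estimate and boost it by concentration, following Frieze
\cite{Fri90}. Call $\mu$ a hit for $(J_1,J_2)$ if both conditions hold, and let
$k=\lfloor bN\rfloor$. Let $Z$ be the number of $k$-sets of hits, averaged over
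uniform $J_1,J_2$. Then $\E Z=\binom nkp^{2k}$. Two independent uniform
$k$-sets satisfy $\E\,t^{|S\cap S'|}\leq(1+tk/n)^k$ for $t\geq0$, as one sees
by expanding $(1+t)^{|S\cap S'|}$. Hence
\[
\frac{\E Z^2}{(\E Z)^2}\leq
\E\Big(1+\frac{k\rho(\theta_1)\rho(\theta_2)}{np^2}\Big)^k,
\]
where $\theta_i=\sqrt{1-q_i^2}$ and $q_i$ is the overlap of two uniform unit
vectors. The density of $q_i$ is at most $\sqrt N\theta_i^{N-3}$. So by
(\ref{cond}), the maximal number $Y$ of hits has
$\Prob[Y\geq k]\geq\exp(-N\eta^2/10-o_N(N))$.

Changing one example changes $Y$ by at most one, and $Y\geq k$ is certified by
$k$ examples. For such a variable Talagrand's inequality
(Theorem 7.7.1 in \cite{Alo00}) states that
$\Prob[Y\leq k-t]\,\Prob[Y\geq k]\leq e^{-t^2/4k}$. For $t=\eta N-1$ the right
hand side is at most $Ce^{-N\eta^2/8}$, so the first factor tends to zero.
\hfill$\square$

\subsection{Proof of Lemma \ref{wide}}

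Until the last step, constants $C$ depend only on $K$. The distance of two
pairs is the largest of the numbers $|J_i-J_i'|$ and
$|\lambda_i^k-\lambda_i'^k|$, where infinite biases have to coincide. A cell
$Q$ is the set of examples with a given pair of outputs, and empty cells are
ignored. A cell has probability $p_Q$, count $n_Q$ and mean count
$\nu_Q=np_Q$. Thus
$n\KL(\hat p_\sigma\|p_\sigma)=\sum_QD(n_Q\|\nu_Q)$.

{\em Step 1: nearby students.} Fix a regular pair $\sigma'$ and
$\theta\leq1/(2\ell)$. On either side, a regular student within distance
$\theta$ has a weight vector proportional to $J'+W$, with $W\perp J'$ and
$|W|\leq2\theta$. It compares $g+W^Tx$, where $g=J'^Tx$, with thresholds within
$2\theta$ of those of $\sigma'$. Let $A$ be the interval of $g$ which belongs
to an output $u$ of $\sigma'$. If the new student outputs $u$, then
$\dist(g,A)\leq2\theta+|W^Tx|$. If exactly one of the two students outputs $u$,
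the same holds for $\dist(g,\partial A)$.

By regularity, the Gaussian density at an endpoint of $A$ is at most
$C\ell\,\Prob[g\in A]$. At distance $t$ from the endpoint it is larger by at
most a factor $e^{\ell t}$. So
\[
\E\,e^{-\dist(g,\partial A)/\theta}\leq C\ell\theta\,\Prob[g\in A],\qquad
\E\,e^{-\dist(g,A)/\theta}\leq C\,\Prob[g\in A]\,.
\]
Apply (\ref{shift}) on both sides, with $G$ made of the components of the
inputs orthogonal to $J'$. For a fixed set $S$ of $j$ examples, with $\sigma$
ranging over the regular pairs within distance $\theta$ of $\sigma'$, this
gives
\begin{eqnarray}
\Prob[\exists\sigma:S\subset Q(\sigma)]&\leq&e^{2N}(Cp_Q)^j,\label{capture}\\
\Prob[\exists\sigma:S\subset Q(\sigma)\triangle Q(\sigma')]&\leq&
e^{2N}(C\ell\theta p_Q)^j. \label{change}
\end{eqnarray}
In (\ref{change}) one sums over the $2^j$ choices of a side on which each
example changes. For a single $\sigma$, the variable $W^Tx$ is one dimensional,
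and the same calculation shows that $Q(\sigma)\triangle Q(\sigma')$ has
probability at most $C\ell\theta p_Q$.

{\em Step 2: chaining.} Choose nets of regular pairs with mesh $2^{-l}/\ell$,
for $l\geq l_0$ with $l_0$ large. As $N\geq\ell$, the logarithm of the size of
the $l$th net is at most $2N\ln\ell+ClN$. Let $\sigma^l$ be its point nearest
to $\sigma$. By Step 1, $\nu_Q(\sigma^l)$ and $\nu=\nu_Q(\sigma)$ agree up to a
factor $1\pm C2^{-l}$. With large constants $C_0,C_1$ put
\[
\Lambda=2N\ln\ell+C_0l_0N+y,\qquad\Lambda_l=C_1(1+l-l_0)\Lambda\,.
\]
Let $Z=n_Q-\nu_Q$, and let $j_l$ count the examples in
$Q(\sigma)\triangle Q(\sigma^l)$. Use Bernstein's inequality, (\ref{change})
and union bounds. Except with probability $Cne^{-y}$, for all $\sigma$, $Q$ and
$l\geq l_0$,
\[
|Z(\sigma^{l+1})-Z(\sigma^l)|\leq C\big(\sqrt{2^{-l}\nu\Lambda_l}+\Lambda_l\big),
\qquad j_l\ln\frac{j_l}{C2^{-l}\nu}\leq\Lambda_l\,.
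\]
Also $|Z(\sigma)-Z(\sigma^l)|\leq j_l+C2^{-l}\nu$. Stop at the first
$l_*\geq l_0$ with $2^{-l_*}\nu\leq\Lambda_{l_*}$. If $l_*>l_0$, the last
difference is at most $C\Lambda_{l_*}\leq2C\Lambda_{l_*-1}$. Since
$\Lambda_l\leq\sqrt{2^{-l}\nu\Lambda_l}$ for $l<l_*$, all differences add up to
at most $C2^{-l_0/2}\sqrt{\nu\Lambda}$. If $l_*=l_0$, the bound on $j_l$ gives
$j_{l_0}\leq C\max(2^{-3l_0/4}\nu,\Lambda/l_0)$, and here
$2^{-3l_0/4}\nu\leq C2^{-l_0/4}\sqrt{\nu\Lambda}$. In both cases
\begin{equation}
|Z(\sigma)-Z(\sigma^{l_0})|\leq\frac C{l_0}\big(\sqrt{\nu\Lambda}+\Lambda\big).
\label{osc}
\end{equation}

{\em Step 3: a joint bound on the coarsest net.} Fix a point $\sigma'$ of the
net with $l=l_0$. Consider disjoint sets $S_Q$ of $j_Q$ examples, each contained
in $Q(\sigma)$ for some $\sigma$ within the mesh of $\sigma'$, and put
$j=\sum_Qj_Q$. Let $n_Q'$ be the counts under $\sigma'$ of the other $n-j$
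examples, and $\nu_Q'=(n-j)p_Q(\sigma')$. For fixed sets, given counts $n_Q'$
have probability at most $\exp(-\sum_QD(n_Q'\|\nu_Q'))$. Multiply by the bounds
(\ref{capture}), which concern disjoint examples, and by the number of choices
of the sets, at most $\prod_Q(en/j_Q)^{j_Q}$. Then sum over the net and over
the integers $j_Q,n_Q'$. Except with probability $(n+1)^{2K^2}e^{-y}$, all such
configurations satisfy
\begin{equation}
\sum_Qj_Q\ln\frac{j_Q}{C\nu_Q}+\sum_QD(n_Q'\|\nu_Q')\leq\Lambda\,.
\label{joint}
\end{equation}

{\em Step 4: comparison.} Given $\eta\in(0,1)$ and $T\geq T_0(\eta)$, there is
$\varepsilon=\varepsilon(\eta,T)>0$ with the following property. If
$a\leq T\nu$, $\nu'\leq(1+\varepsilon)\nu$ and
$|(a'-\nu')-(a-\nu)|\leq\varepsilon(\sqrt{\nu\Lambda}+\Lambda)$, then
\begin{equation}
D(a'\|\nu')\geq(1-\eta)D(a\|\nu)-\eta\Lambda\,. \label{cont}
\end{equation}
Indeed $D(a'\|\nu')\geq f(a'-\nu')-\nu'(e^f-1-f)$ for every $f$. Choose
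$f=\max(\ln(a/\nu),-\ln T)$. Without the primes the right hand side is then at
least $(1-\eta/2)D(a\|\nu)$. Both $\nu f^2$ and $\nu(e^f-1-f)$ are at most
$C_TD(a\|\nu)$. So the primes cost at most
$\varepsilon C_T(D(a\|\nu)+\Lambda)$, which proves (\ref{cont}).

Start from a large $T_0$ and set
$T_{t+1}=\max(2T_t,Ce^{2/\varepsilon(\eta,T_t)})$ for $0\leq t\leq K^2$, with
$C$ as in (\ref{joint}). Choose $l_0$ so large that the factor in (\ref{osc}),
and the relative change of the $\nu_Q$, are below all
$\varepsilon(\eta,T_t)/2$. Given $\sigma$, one of these $K^2+1$ intervals
$(T_t,T_{t+1}]$ contains none of the ratios $n_Q/\nu_Q$. Call the cells above
it heavy and the others light. Apply (\ref{joint}) with
$\sigma'=\sigma^{l_0}$, taking for $S_Q$ all examples in $Q(\sigma)$ if $Q$ is
heavy and none otherwise.

A heavy cell contributes at least $(1-\eta)D(n_Q\|\nu_Q)$ to the first sum, as
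$T_0$ is large. Moreover (\ref{joint}) forces
$j\leq\varepsilon(\eta,T_t)\Lambda/2$. Now $n_Q'-\nu_Q'$ differs from
$Z(\sigma')$ by at most $j$. So by (\ref{osc}), inequality (\ref{cont}) applies
to every light cell. Altogether
$(1-\eta)\sum_QD(n_Q\|\nu_Q)\leq(1+K^2\eta)\Lambda$, and rescaling $\eta$ ends
the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{random}}

Apply Lemma \ref{pool} to a teacher with one class, with $\beta=1$ and no added
inputs. With (\ref{xi}) and (\ref{count}) this gives (\ref{psi}), and hence the
upper bound for $K\geq3$. For $K=2$, remove remote biases and use Lemma
\ref{wide} with $\ell=\ell_\alpha$ and $y=N$. Since $p_\sigma$ is a product,
$\hat I(\sigma)\leq\KL(\hat p_\sigma\|p_\sigma)$, and
$2\ln\ell_\alpha=(1+o(1))\ln\ln\alpha$.

For the lower bound with $K\geq3$, consider any intervals in $[-2,2]$ of
measure $p=1/\alpha$, so that $\nu=1/\alpha$. They have length at most $19p$,
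and one may take $\rho(\theta)=\min(1,8p/\theta)$. Put
$t=\alpha\rho(\theta_1)\rho(\theta_2)\leq\alpha$. Then
$\theta_1\theta_2\leq64/(\alpha t)$, and the left hand side of (\ref{cond}) is
at most
\[
(1+2\alpha^{-1/2})^2\ \ (t\leq\alpha^{-1/2}),\qquad
576\,\alpha^{-1/2}\ \ (\alpha^{-1/2}\leq t\leq1),\qquad
576\,\alpha^{b-2}\ \ (t\geq1).
\]
So Lemma \ref{second} applies for any $b<2$ and $\eta$, once $\alpha$ is large.
Taking one such interval as a middle class of both students gives a cell with
at least $(2-o(1))N$ examples. By (\ref{vc}) its marginal counts are
$O(N\ln\alpha)$, and (\ref{cells}) yields $m\hat I\geq(2-o(1))N\ln\alpha$.

For $K=2$ use $A=[\lambda,\infty)$, $b=1$ and
$\nu=\alpha p^2=(\ln\alpha)^{\eta-1}$. Then $\lambda^2=(1+o(1))\ln\alpha$. If
$g,g'\geq\lambda$, then $g+g'\geq2\lambda$. As $\bar\Phi(t)e^{t^2/2}$
decreases, one may therefore take $\rho(\theta)=e^{-\lambda^2\theta^2/8}$. If
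one $\theta_i$ exceeds $(\ln\alpha)^{\eta/4-1/2}$, then
$\rho(\theta_1)\rho(\theta_2)/\nu=o(1)$. Otherwise
$\theta_1\theta_2(1+1/\nu)=o(1)$. So (\ref{cond}) holds, and some pair has
$n_{11}\geq(1-\eta)N$. By (\ref{vc}), $n_{1\cdot}n_{\cdot1}/m\leq9\nu N$, and
(\ref{cells}) yields $m\hat I\geq((1-\eta)^2-o(1))N\ln\ln\alpha$.
\hfill$\square$

\subsection{Proof of Theorem \ref{fixed}}

Drop the index $i$. Let $g=J^TX$, $h=B^TX$ and $\vartheta=\sqrt{1-R^2}$, and
let $\kappa$ be a finite bias of the teacher. With probability at least
$\vartheta/C$ one has $|g-R\kappa|\leq\vartheta$, and then
$|Rg-\kappa|\leq(1+|\kappa|)\vartheta$. Given such a $g$, the field $h$ falls on
either side of $\kappa$ with probability at least $\bar\Phi(1+|\kappa|)$. Hence
\begin{equation}
\epsilon_g(\sigma)\geq\vartheta/C\,. \label{angle}
\end{equation}

Next consider the students with $J$ proportional to $B+W$, where $W\perp B$,
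$|W|\leq\theta$ and $1/\alpha\leq\theta\leq1$. Those near $-B$ are treated in
the same way. Suppose that $j$ inputs are shattered using one bias. The vectors
$(h^\mu+W^Tx^\mu-\lambda)_\mu$ form a convex set which meets every closed
orthant. By induction on the coordinates, it contains the origin. So
$\sum_\mu|h^\mu-\lambda|\leq\theta\sqrt j\,\|G\|$ for some $\lambda$, and this
remains true if $\lambda$ is replaced by a median $h^{\mu_0}$. In each teacher
class $h$ has a bounded density. Conditioning on $h^{\mu_0}$, inequality
(\ref{shift}) thus bounds the probability of shattering by
$je^{N+7j}(C\theta)^{j-1}$. Different biases use different inputs. So for $L=2$
and large $N$, Pajor's lemma gives
\[
\Pi_i\leq e^{CN}\theta^{-K}\sum_{j\leq d}\frac{(C\theta m)^j}{j!}
\leq(2\theta\alpha)^{CN}.
\]

Let $\hat I(\sigma)\geq\hat I(\tau)$. Theorem \ref{general}, (\ref{count}) and
(\ref{angle}) show that $\vartheta_i=O(\ln\alpha/\alpha)$. Apply Theorem
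\ref{general} again, to the restricted classes for each of the finitely many
values $\theta=2^l/\alpha\leq1$, $l\geq0$. For the least $l$ whose classes
contain both students, $\Delta(\sigma_i)\leq C(l+1)/\alpha$. If $l>0$, then
(\ref{angle}) gives $2^l\leq C(l+1)$. So $l$ is bounded, and the upper bounds
follow.

For the lower bound, note that the $X_1^\mu$ are independent of $B_1$. Fix
them, $B_2$, and the random numbers used by the rule or used to draw the
$X_2^\mu$ from their classes. The chosen $J_1$ then depends only on the teacher
labeling, and by (\ref{count}) it is one of at most $(C\alpha)^N$ vectors. For
each of these, $\vartheta\leq\theta$ has probability at most $(C\theta)^{N-1}$.
Take for $\theta$ a small multiple of $1/\alpha$ and use (\ref{angle}).
\hfill$\square$

\subsection{Proof of Theorem \ref{rare}}

The teachers' bias satisfies $\bar\Phi(\kappa)=z$ and
$\kappa^2=(2+o(1))\ln\alpha$, and there are $m_1=(c+o_N(1))N$ rare examples. A
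common input has a density at most $1/(1-z)$ times the Gaussian one. So
treating all common inputs as independent standard Gaussians costs a factor
$e^{O(N)}$ in upper bounds on probabilities and expectations.

In Steps 1 to 4, $K\leq3$. Call a student thin if it has two finite biases less
than $1$ apart, and wide otherwise. Put
\[
s_i=\min\Big(1,\ \max_k\frac{(\lambda_i^k)^2}{2\ln\alpha}\Big)
\quad\mbox{if $\sigma_i$ is thin},\qquad s_i=1\quad\mbox{if it is wide}.
\]

{\em Step 1: decoding a thin student.} I claim that for $\gamma_0\leq1/2$ and
$\gamma_1\leq\alpha^{s_i-1+o(1)}$, every decoder satisfies
\begin{equation}
\sum_k\hat z_k\ln(1/\tilde a_k)\geq\big(c(1-s_i)-o(1)\big)\,\omega\,,
\label{decode}
\end{equation}
and the same holds with $z_k$ in place of $\hat z_k$. One may assume $s_i<1$.
Given $\tau=1$, the density of $h$ is at most $\kappa+1$. The student's field
is $Rh$ plus an independent Gaussian of variance $1-R^2$, so its density is at
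most $\sqrt2(\kappa+1)$. Unconditionally, its density on the slab and the
probability of each outer class are at least $\alpha^{-s_i-o(1)}$. Thus
$\pi(u|1)\leq\alpha^{s_i+o(1)}\Prob[\sigma_i=u]$ for all $u$, and
\[
a_1\leq\alpha^{s_i+o(1)}(z+1-a_0)\,.
\]
Either the term $k=0$ alone gives (\ref{decode}), or $1-a_0=O(\omega)$. In the
second case $\tilde a_1\leq\alpha^{s_i-1+o(1)}$, and the term $k=1$ gives
(\ref{decode}).

{\em Step 2: upper bounds.} I show that all pairs satisfy
\begin{eqnarray}
\hat I(\sigma_1;\sigma_2|\tau)&\leq&\big(2-s_1-s_2+o(1)\big)\,\omega,
\label{up1}\\
\hat I(\sigma)&\leq&\big(2-s_1-s_2+c\min(s_1,s_2)+o(1)\big)\,\omega\,.
\label{up2}
\end{eqnarray}
Fix a small $\eta$. Divide the thin students into finitely many groups, by
$s_i\in[s,s+\eta]$ and by the sign of the bias of larger modulus. For such a
group use the pool $M_0=2m_0$, $M_1=\max(m_1,\lceil m\alpha^{-s}\rceil)$, to
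which Step 1 applies. Put $\lambda=\max(0,\sqrt{2s\ln\alpha}-1)$. If a
shattered set contains $j$ common inputs, some unit $J$ has $|J^Tx|\geq\lambda$
on all of them. The matrix of these inputs then has norm at least
$\lambda\sqrt j$. By (\ref{norm}) with $t=\lambda\sqrt j$, this has probability
at most $2^je^{2\lambda d-j\lambda^2/2}$. So Pajor's lemma gives
\[
P_1\leq e^{2\lambda d}\sum_{j\leq d}
\frac{(4M_0e^{-\lambda^2/2}+2M_1)^j}{j!}\leq\alpha^{(1-s+o(1))N}.
\]
The same bound holds for $P_2$. For two thin students, Lemma \ref{pool} with
$\beta=1$, (\ref{xi}) and (\ref{decode}) now give both inequalities up to
$O(\eta)\omega$. The minimum arises by exchanging the students.

After removing remote biases, a wide student is $\ell_\alpha$-regular. Let
$\F_2$ consist of the regular students, and fix $Y$. Suppose $n_u$ common
examples have $Y=u$, and let $\hat p_u$ be the frequencies of $\sigma_2$ on
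them. With $p$ the output distribution of $\sigma_2$ for Gaussian inputs,
\[
m\hat I(Y;\sigma_2|\tau)\leq m_1\ln K+\sum_un_u\KL(\hat p_u\|p)\,.
\]
The $K$ groups of examples are independent. Apply Lemma \ref{wide} to each,
with a constant first student, and integrate the tail. For $\beta=1-\eta$ this
gives $\ln\Xi_\beta=o(N\ln\alpha)$. So Lemma \ref{pool} also covers one thin
and one wide student. For two wide students, apply Lemma \ref{wide} to the
common examples, with $y$ a large multiple of $N$. This gives
$\hat I(\sigma_1;\sigma_2|\tau)=o(\omega)$, and (\ref{up2}) follows from
(\ref{chain}). Finally let $\eta\to0$.

{\em Step 3: a pair with $\hat I(\sigma)\geq\hat I(\tau)$ and
$s_1,s_2=1-o(1)$ succeeds.} By (\ref{chain}) and (\ref{up1}),
$\hat H(\tau|\sigma_i)=o(\omega)$. Some output $u$ is taken on at least $m_1/K$
rare examples. If it is taken on $n_u$ examples in all, then
$m\hat H(\tau|\sigma_i)\geq(m_1/K)\ln(n_u/m_1)$. So $n_u\leq N\alpha^{o(1)}$,
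and by (\ref{vc}) the interval of this output has measure at most
$\alpha^{-1+o(1)}$. It either has length at least $1$ or is the slab of a thin
student with $s_i=1-o(1)$. In both cases its distance $\lambda$ from the origin
is at least $(1-o(1))\kappa$. Reversing $J$ if necessary, let it lie on the
positive axis.

Summing over the rare examples,
\[
\sum_\mu(J^TX^\mu-R\kappa)^2\leq2\sum_\mu(h^\mu-\kappa)^2+2\|G\|^2=O(N)
\]
for all $J$. Hence $\lambda\leq R\kappa+C$, and so $R=1-o(1)$. Given $\tau=1$,
the field exceeds $\lambda$ with probability at least
$\bar\Phi(\kappa+2C)/(2z)=\alpha^{-o(1)}$. Whether it does so can be read off
from $\sigma_i$. Let the decoder guess $1$ only in that case, and then with
probability $\min(1,z/\bar\Phi(\lambda))=\alpha^{-o(1)}$. This gives
$1-a_0=O(z)$ and $a_1=\alpha^{-o(1)}$, so $\Delta(\sigma_i)=o(I_0)$.

{\em Step 4: the cases $K\leq3$.} For $K=2$ all students are wide, and Step 3
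applies. For $K=3$, (\ref{up2}) implies
\[
\hat I(\sigma)\leq\big(2+(c/2-1)(s_1+s_2)+o(1)\big)\,\omega\,.
\]
If $c>2$, comparison with the teachers forces $s_i=1-o(1)$ for a maximizer, and
Step 3 applies again. If $c<2$, compare with students orthogonal to the $B_i$.
By Theorem \ref{random} in dimension $N-1$, these reach $(2-o(1))\omega$. So a
maximizer has $s_i=o(1)$, and (\ref{decode}) with $\gamma_k=0$ shows that it
fails.

Under the constraint in (c), which the teachers satisfy,
$\hat H(\sigma_i)=\hat I(\sigma)=O(\omega)$. So one output is taken on a
fraction $1-O(\omega)$ of the examples, and by (\ref{vc}) it has probability
$1-O(\omega)$. For a thin student it must be an outer class, and then
$s_i=1-o(1)$. Step 3 gives (c).

{\em Step 5: the case $K\geq4$.} Let $\theta=1/\ln\alpha$, and condition on the
teacher fields $h_i^\mu$. About $\alpha'N$ examples have
$|h_1^\mu|,|h_2^\mu|\leq\theta$, where $\alpha'$ is of order $\theta^2\alpha$.
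For these, let $A_i^\mu$ be the interval of measure $1/\alpha'$ centered at
$-h_i^\mu/\theta$. Condition (\ref{cond}) was checked for such intervals in the
proof of Theorem \ref{random}. So there are unit vectors $W_i\perp B_i$ for
which at least $(2-o(1))N$ examples have
$|h_i+\theta W_i^TX_i|\leq10\,\theta/\alpha'$ on both sides.

Let the students compare $h_i+\theta W_i^TX_i$ with $\pm20\,\theta/\alpha'$ and
with $\kappa-1$, any further biases being infinite. A rare input can fall below
$\kappa-1$ only if $|W_i^TX_i|>1/\theta$, and this happens for at most
$\theta^2\|G\|^2=o(N)$ of them. The slab and the top class have measure
$\alpha^{-1+o(1)}$. Using their two diagonal cells in (\ref{cells}), together
with (\ref{vc}), gives $\hat I\geq(2+c-o(1))\omega$. For a maximizer, Theorem
\ref{general} with $L=2$ and (\ref{count}) therefore yield
\[
\Delta(\sigma_i)/4\leq\big(c-(2+c)+2+o(1)\big)\,\omega=o(I_0)\,.
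\]
The optimal decoder then has $a_1=\alpha^{-o(1)}$, and it guesses $1$ with
probability at most $\alpha^{-1+o(1)}$. Nelson's inequality \cite{Nel73} states
that $\E f(g)f'(h)\leq\|f\|_{1+|R|}\|f'\|_{1+|R|}$ for standard Gaussians with
correlation $R$. It gives $za_1\leq\alpha^{-2/(1+|R_i|)+o(1)}$, and so
$|R_i|=1-o(1)$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Beck92} S. Becker and G. Hinton, Nature {\bf 355}, 161 (1992).
\bibitem{Urb03} R. Urbanczik, {\em Learning curves for mutual information
maximization}, Phys. Rev. E {\bf 68}, 016106 (2003).
\bibitem{Urb00} R. Urbanczik, Europhys. Lett. {\bf 49}, 685 (2000).
\bibitem{Sha10} O. Shamir, S. Sabato and N. Tishby, Theor. Comput. Sci.
{\bf 411}, 2696 (2010).
\bibitem{Lee19} Y. Lee, W. Kim, W. Park and S. Choi, arXiv:1905.11656.
\bibitem{Tsa20} Y.-H. H. Tsai, Y. Wu, R. Salakhutdinov and L.-P. Morency,
arXiv:2006.05576.
\bibitem{Oko25} K. Oko, L. Lin, Y. Cai and S. Mei, arXiv:2501.04641.
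\bibitem{Lin25} L. Lin and S. Mei, arXiv:2503.17538.
\bibitem{Das01} S. Dasgupta, M. Littman and D. McAllester, in {\em Advances in
Neural Information Processing Systems 14} (2001).
\bibitem{Bal10} M.-F. Balcan and A. Blum, J. ACM {\bf 57}, article 19 (2010).
\bibitem{Bic18} P. Bickel, G. Kur and B. Nadler, Proc. Natl. Acad. Sci. USA
{\bf 115}, 9151 (2018).
\bibitem{Mon22} A. Montanari and K. Zhou, arXiv:2206.06526.
\bibitem{Blu87} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, Inform.
Process. Lett. {\bf 24}, 377 (1987).
\bibitem{Mon21} A. Montanari, Y. Zhong and K. Zhou, arXiv:2110.15824.
\bibitem{Mit89} G. Mitchison and R. Durbin, Biol. Cybern. {\bf 60}, 345 (1989).
\bibitem{Cov91} T. Cover and J. Thomas, {\em Elements of Information Theory}
(Wiley, 1991).
\bibitem{Dev82} L. Devroye, J. Multivariate Anal. {\bf 12}, 72 (1982).
\bibitem{Sha93} J. Shawe-Taylor, M. Anthony and N. Biggs, Discrete Appl. Math.
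{\bf 42}, 65 (1993).
\bibitem{Paj85} A. Pajor, {\em Sous-espaces $\ell_1^n$ des espaces de Banach}
(Hermann, 1985).
\bibitem{Vap98} V. Vapnik, {\em Statistical Learning Theory} (Wiley, 1998);
for both directions see S. Boucheron, O. Bousquet and G. Lugosi, ESAIM Probab.
Stat. {\bf 9}, 323 (2005), Theorem 5.1.
\bibitem{Dav01} K. Davidson and S. Szarek, in {\em Handbook of the Geometry of
Banach Spaces}, Vol. 1, p. 317 (North-Holland, 2001).
\bibitem{Fri90} A. Frieze, Discrete Math. {\bf 81}, 171 (1990).
\bibitem{Alo00} N. Alon and J. Spencer, {\em The Probabilistic Method}, 2nd ed.
(Wiley, 2000).
\bibitem{Nel73} E. Nelson, J. Funct. Anal. {\bf 12}, 211 (1973).
\end{thebibliography}

\end{document}
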